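# Anomalography Needs Long Routes: Sharp Hop-Count Thresholds for Convex Recovery and Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic volume anomalies are commonly estimated from link loads by least squares with nuclear- and $\ell_1$-norm penalties. This paper determines how long the routes must be for this estimator to be stable in the worst case. The network has $N$ routers with at most $d+1$ neighbors each, and every ordered pair of routers exchanges a single-path flow. Here $d\ge2$ is fixed and $N$ is large. If the mean route length is at most $s\log_dN$ with $s<3$, the estimator is unstable for every topology, routing and choice of penalty weights. It can miss all of a set of at most $N^{1-\eta}$ anomalies per time slot, under noise of relative size $N^{-\eta}$, where $\eta=\eta(s)>0$. For every $s>3$, there are networks with routes of at most $s\log_dN$ links on which it stably recovers order $N/\log N$ anomalies per slot. This guarantee assumes complete data, incoherent low-rank nominal traffic, and anomalies that are spread over links and time. Identifiability has a different threshold. For $s<2$, only boundedly many anomalies are identifiable in any network. For $s>2$, order $N/\log N$ are stably identifiable in suitable networks when the nominal traffic is known.

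**Index Terms.** Traffic volume anomalies, routing matrix, sparsity, convex relaxation, phase transition.

## I. Introduction

A backbone network carries many more origin-to-destination flows than it has links. Anomalous flows can therefore be located from link loads only under structural assumptions. Mardani, Mateos and Giannakis [14] assume low-rank nominal traffic and sparse anomalies, and they develop batch and online estimators with an $\ell_1$ penalty on the anomalies. They observe that performance varies with the way routes overlap, and they ask which topologies produce incoherent routing matrices. The recovery guarantees in [13], [15] take such incoherence as a hypothesis, and [13, Remark 1] again raises the problem of finding networks that supply it.

The present paper answers a quantitative form of this question for networks of bounded degree. The resource that it measures is route length. With at most $d+1$ neighbors per router, the mean distance is at least $(1-o(1))\log_dN$. Suppose that routes have length $s\log_dN$. Three regimes arise.

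- For $s<2$, every network has two anomaly patterns of bounded size with identical link loads (Section III-A).
- For $2<s<3$, suitable networks allow stable identification of order $N/\log N$ anomalies when the nominal traffic is known (Section IV-A). Yet on every network, the estimator of [14] amplifies worst-case noise by a power of $N$, already for $N^{1-\eta}$ anomalies (Section III-B).
- For $s>3$, on suitable networks the same estimator stably recovers order $N/\log N$ anomalies per slot from complete data, under incoherence and spread conditions (Section IV-B).

The main contribution is the threshold at $s=3$. Its lower bound covers all topologies and all single-path routings, so network design cannot close the gap between the two thresholds.

Compressive sampling over graphs [6], [20] treats the transposed problem, in which paths index the measurements. In [18], paths index the unknowns, and $\ell_1$ recovery is illustrated on synthetic and road networks. For unconstrained binary matrices, expansion implies $\ell_1$ recovery [2], and lower bounds for the associated isometry property are known up to constant factors [11]. Expansion above $2/3$ is likewise sufficient for linear-programming decoding [5]. These results do not locate either threshold, and Remark 2 shows that routing matrices in the relevant range are too poor as expanders for [2] to apply. The threshold at $s=2$ has an analogue in Gromov's density-$1/2$ transition for random groups [17], with $1/s$ in the role of density. Borrowed proof techniques are credited where they are used. Section V concludes the paper, and three lemmata are proved in the Appendix.

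*Notation:* Matrices and vectors are boldface. The transpose is $(\cdot)'$, the pseudoinverse is $(\cdot)^\dagger$, and $\mathbf e_f$ is a canonical basis vector. For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$-norm, while $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The vector $\mathbf a_{\mathcal S}$ equals $\mathbf a$ on $\mathcal S$ and zero elsewhere, and $[x]_+:=\max\{x,0\}$. In asymptotic statements $N\to\infty$, while $d$, $s$ and the other stated constants are fixed.

## II. Network Model and Problem Statement

A network is a simple connected graph on $N$ routers with maximum degree at most $d+1$, where $d\ge2$. Each edge provides two directed links, so there are $L\le(d+1)N$ links. Each of the $F=N(N-1)$ ordered pairs of routers has one flow, routed along a simple path. Flows are identified with their routes. The routing matrix $\mathbf R\in\{0,1\}^{L\times F}$ records the links of each route, and $\Gamma(\mathcal S)$ is the set of links used by the routes in $\mathcal S$. Throughout,
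$$D:=\log_dN .$$

The link loads over $T$ time slots are $\mathbf Y=\mathbf X_0+\mathbf R\mathbf A_0+\mathbf V$. Here $\mathbf X_0$ is the nominal traffic, $\mathbf A_0$ contains the anomalies, and $\mathbf V$ is noise. With complete data, the estimator of [14] is
$$\text{(P1)}\qquad(\hat{\mathbf X},\hat{\mathbf A})\in\arg\min_{\mathbf X,\mathbf A}\ \tfrac12\|\mathbf Y-\mathbf X-\mathbf R\mathbf A\|_F^2+\lambda_*\|\mathbf X\|_*+\lambda_1\|\mathbf A\|_1 .$$

When the nominal traffic is known, the ability to distinguish patterns of $k$ anomalies is measured by the *gain*
$$\gamma_k(\mathbf R):=\min\{\|\mathbf R\mathbf a\|_1/\|\mathbf a\|_1:\ \mathbf a\ne\mathbf 0\text{ has at most }2k\text{ nonzero entries}\}.$$
All $k$-sparse vectors are identifiable exactly when $\gamma_k(\mathbf R)>0$. In that case, let $\mathbf y=\mathbf R\mathbf a_0+\mathbf v$ with $\mathbf a_0$ being $k$-sparse, and let $\hat{\mathbf a}$ minimize $\|\mathbf y-\mathbf R\mathbf a\|_1$ over $k$-sparse vectors. The triangle inequality gives
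$$\|\hat{\mathbf a}-\mathbf a_0\|_1\le2\|\mathbf v\|_1/\gamma_k(\mathbf R).\tag{1}$$
The problem is to find the route length needed for a positive gain, and the route length needed for (P1) to be stable.

Two counting facts will be used repeatedly. First, at most $2d^j$ paths of $j$ links start, or end, at a given router, and $O(d^j)$ links lie within distance $j$ of it. Second, suppose the mean route length is at most $sD$. By Markov's inequality, at least $F/(\lceil sD\rceil+1)$ routes have at most $\lceil sD\rceil$ links. Hence
$$\text{there is a family }\mathcal F_0\text{ of }N^{2-o(1)}\text{ routes with a common length }\ell\le sD+1.\tag{2}$$

## III. Limits Imposed by Short Routes

### A. A limit on identifiability

The first bound finds short cycles in a graph of half-routes. This halving device is standard for sparse parity-check matrices; see, e.g., [16].

**Proposition 1.** *Fix $s>0$, $\epsilon\in(0,1)$ and an integer $k\ge1$. For all large $N$, every routing of mean length at most $sD$ satisfies*
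$$\gamma_k(\mathbf R)\le\Big[s-\frac{2k}{k+1}+\epsilon\Big]_+D .$$
*In particular, if $s<2$ and $k>s/(2-s)$, then $k$ anomalies are not identifiable for large $N$.*

*Proof.* Let $\ell_0:=\min\{\ell,\lceil(\tfrac{2k}{k+1}-\epsilon)D\rceil+1\}$. Split the first $\ell_0$ links of each route in $\mathcal F_0$ into two halves, at position $\lfloor\ell_0/2\rfloor$. Some router is the splitting point of at least $N^{1-o(1)}$ routes.

Regard each of these routes as an edge joining its two halves. The resulting bipartite multigraph has $n=O(N^{k/(k+1)-\epsilon/2})$ vertices. By the Moore bound, a graph without cycles of length at most $2k$ has at most $n^{1+1/k}+n=O(N^{1-\epsilon/2})$ edges. Such a cycle therefore exists, where two parallel edges count as a cycle. Give its routes alternating signs. Their first $\ell_0$ links cancel, so $\gamma_k(\mathbf R)\le\ell-\ell_0$. ∎

### B. A limit on the convex estimator

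The estimator (P1) needs substantially longer routes, even with no nominal traffic and no missing data.

**Proposition 2.** *Fix $s<3$. There is $\eta=\eta(s)>0$ such that the following holds for all large $N$, every routing of mean length at most $sD$, and all $T\ge1$ and $\zeta>0$. Call an instance admissible if $\mathbf X_0=\mathbf 0$, $\|\mathbf V\|_F\le\zeta$, and $\mathbf A_0$ has at most $N^{1-\eta}$ nonzero entries per column.*

*i) There is an admissible instance on which, for all $\lambda_*,\lambda_1>0$, every minimizer of (P1) satisfies*
$$\|\hat{\mathbf A}-\mathbf A_0\|_1\ge N^{\eta}\sqrt{LT}\,\zeta.\tag{3}$$

*ii) For any given $\lambda_*,\lambda_1>0$, there is an admissible instance with $\|\mathbf A_0\|_1\ge N^\eta\sqrt{LT}\,\zeta$ on which every minimizer misses every anomaly. That is, each nonzero entry of $\mathbf A_0$ is estimated as zero or with the wrong sign.*

Part i) shows that even data-dependent tuning does not help. In part ii), the noise satisfies $\|\mathbf V\|_1\le N^{-\eta}\|\mathbf A_0\|_1$.

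**Remark 1 (Online trackers).** The proof of (3) exhibits an exact fit to the data whose $\ell_1$-norm is too small. The same bound, with $T=1$, therefore holds for the Lasso step of the online algorithms in [14], whatever the current subspace estimate. It also holds for basis pursuit with any noise tolerance.

### C. Proof of Proposition 2

The idea is to split routes into thirds, each shorter than $D$. The first two thirds of many routes through one router lie in a small ball, where their loads can be made to cancel. The last third of each route can be imitated, at equal $\ell_1$ cost, by an average of other routes. A perturbation then turns this tie into a strict preference for the wrong answer.

It suffices to treat $2\le s<3$. Set
$$\kappa:=1-s/3,\qquad J:=\lceil5/\kappa\rceil,\qquad\eta:=\kappa/(12J),\qquad M:=N^{6\eta}.$$
For a route in $\mathcal F_0$, call the last $\lfloor\ell/3\rfloor$ links its *suffix*, and the remaining links its *prefix*. Its *center* is a middle vertex of the prefix. The prefix lies within distance $(1-\kappa)D+2$ of the center. Divide the prefix positions into at most $J$ *windows*, each of at most $\kappa D/2$ consecutive positions.

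*Step 1: Grouping the routes.* For a set of routes, call a window *anchored* if some link is used in that window by all of them. Call it *spread* if no link is used in that window by more than a fraction $1/M$ of them. A *class* is a set of at least three routes with a common suffix, for which every window is anchored or spread.

At least half of $\mathcal F_0$ can be partitioned into classes, by a greedy refinement similar to the density-restoring partition of [8]. There are $O(N^{2-\kappa})$ possible suffixes. As long as half of $\mathcal F_0$ remains, some suffix is thus shared by at least $N^{\kappa-o(1)}$ remaining routes. Start with these routes. If a window is neither anchored nor spread, keep only the routes that use its most frequent link in that window. The window becomes anchored and stays so. After at most $J$ rounds, at least $N^{\kappa-o(1)}M^{-J}=N^{\kappa/2-o(1)}$ routes are left, and they form a class. Remove this class and repeat.

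*Step 2: Imitating routes with a common center.* Some router $o$ is the center of at least $N^{1-o(1)}$ classified routes. Discard some of them so that at most a third of each class is retained. This can be done while keeping at least a fifth of them. From those kept, choose a set $\mathcal S$ of size $k:=\lfloor N^{1-\eta}/2\rfloor$.

For $p\in\mathcal S$, let $\mathbf w_p$ be the uniform probability vector on the members of its class outside $\mathcal S$. Put $\mathbf g_p:=\mathbf R(\mathbf e_p-\mathbf w_p)$, so that $\|\mathbf g_p\|_1\le2\ell$. Let $\mathcal H$ be the set of links with an endpoint within distance $(1-\kappa/2)D+2$ of $o$. Then $|\mathcal H|=O(N^{1-\kappa/2})$.

The suffix contributions to $\mathbf g_p$ cancel. The prefix of $p$ lies in $\mathcal H$. The links that class members use in an anchored window also lie in $\mathcal H$, because the common link belongs to the prefix of $p$. Outside $\mathcal H$, only spread windows contribute, so the entries of $\mathbf g_p$ there have magnitude at most $2J/M$.

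Let $\mathbf G_1$ and $\mathbf G_2$ consist of the rows of $[\mathbf g_p]_{p\in\mathcal S}$ inside and outside $\mathcal H$, respectively. Then $\|\mathbf G_2\|_F^2\le4J\ell k/M$. Draw $\boldsymbol\tau$ uniformly from $\{\pm1\}^{\mathcal S}$, and let $\boldsymbol\sigma$ be its orthogonal projection onto the null space of $\mathbf G_1$. One has
$$\mathbb E\|\boldsymbol\sigma-\boldsymbol\tau\|_2^2=\operatorname{rank}(\mathbf G_1)\le|\mathcal H|,\qquad\mathbb E\|\mathbf G_2\boldsymbol\sigma\|_2^2\le\|\mathbf G_2\|_F^2 .$$
By Markov's inequality, $\boldsymbol\tau$ can be fixed so that
$$\|\boldsymbol\sigma-\boldsymbol\tau\|_1\le\sqrt{3k|\mathcal H|},\qquad\Big\|\sum_{p\in\mathcal S}\sigma_p\mathbf g_p\Big\|_2\le\zeta_0:=\sqrt{12J\ell k/M}.\tag{4}$$

*Step 3: Breaking the tie.* Let $\boldsymbol\nu:=\sum_{p\in\mathcal S}\mathbf w_p$. Its entries sum to $k$, are at most $1/2$, and vanish on $\mathcal S$. Draw $k$ flows independently from the distribution $\boldsymbol\nu/k$, and let $\mathbf u$ be the sum of their basis vectors with independent uniform signs. Each draw differs from all the others with probability at least $1/2$. Hence $\mathbb E\|\mathbf u\|_1\ge k/2$.

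Define
$$\boldsymbol\Sigma:=\mathbf R\operatorname{diag}(\boldsymbol\nu)\mathbf R'=\mathbb E[\mathbf R\mathbf u\mathbf u'\mathbf R'],\qquad\mathbf z:=\operatorname{diag}(\boldsymbol\nu)\mathbf R'\boldsymbol\Sigma^\dagger\mathbf R\mathbf u .$$
Since $\mathbf R\mathbf u$ lies in the range of $\boldsymbol\Sigma$, one has $\mathbf R\mathbf z=\mathbf R\mathbf u$. Moreover,
$$\mathbb E\sum_{f:\,\nu_f>0}z_f^2/\nu_f=\operatorname{tr}(\boldsymbol\Sigma^\dagger\boldsymbol\Sigma)\le L .$$

Put $\omega:=k/L$ and $\mathbf m:=\sum_p\tau_p\mathbf w_p$, so that $|m_f|\le\nu_f$. The law of $\mathbf z$ is symmetric. Therefore, for $\nu_f>0$,
$$\mathbb E|m_f+\omega z_f|=\mathbb E\max\{|m_f|,\omega|z_f|\}\le\nu_f+\frac{\omega^2\,\mathbb Ez_f^2}{4\nu_f}.$$
Summing gives $\mathbb E\|\mathbf m+\omega\mathbf z\|_1\le k+k^2/(4L)$, whereas $\omega\,\mathbb E\|\mathbf u\|_1\ge k^2/(2L)$. Fix a realization with
$$k+\omega\|\mathbf u\|_1-\|\mathbf m+\omega\mathbf z\|_1\ge k^2/(4L).\tag{5}$$

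Now set
$$\mathbf a:=\sum_p\sigma_p\mathbf e_p+\omega\mathbf u,\qquad\mathbf b:=\sum_p\sigma_p\mathbf w_p+\omega\mathbf z .$$
The vector $\mathbf a$ has at most $2k\le N^{1-\eta}$ nonzero entries, and $\|\mathbf R(\mathbf b-\mathbf a)\|_2\le\zeta_0$. Since $\mathbf u$ vanishes on $\mathcal S$, (4) and (5) give
$$\|\mathbf a\|_1-\|\mathbf b\|_1\ge\frac{k^2}{4L}-2\sqrt{3k|\mathcal H|}\ge N^\eta\sqrt L\,\zeta_0.\tag{6}$$
The last inequality holds for large $N$, because $k^2/L=\Omega(N^{1-2\eta})$, while $\sqrt{k|\mathcal H|}=O(N^{1-\kappa/4})$ and $\sqrt L\,\zeta_0\le N^{1-7\eta/2+o(1)}$.

*Step 4: Consequences for (P1).* Scale $\mathbf a$ and $\mathbf b$ by $\zeta/(\zeta_0\sqrt T)$, and repeat them in $T$ columns to form $\mathbf A_0$ and $\mathbf B$. Set $\mathbf V:=\mathbf R(\mathbf B-\mathbf A_0)$. This instance is admissible, and $\mathbf Y=\mathbf R\mathbf B$. The pair $(\mathbf 0,\mathbf B)$ has cost $\lambda_1\|\mathbf B\|_1$, so every minimizer has $\|\hat{\mathbf A}\|_1\le\|\mathbf B\|_1$. By (6),
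$$\|\mathbf A_0\|_1-\|\hat{\mathbf A}\|_1\ge N^\eta\sqrt{LT}\,\zeta,\tag{7}$$
which proves i).

For ii), define the *common part* of two matrices entrywise. It is the entry of smaller magnitude where the signs agree, and zero elsewhere. The minimizers form a nonempty compact set. Choose one whose common part $\mathbf C$ with $\mathbf A_0$ has the largest $\ell_1$-norm. Replace $\mathbf A_0$ by $\mathbf A_0-\mathbf C$, and keep $\mathbf V$. The new instance is admissible, and $\|\mathbf A_0-\mathbf C\|_1\ge N^\eta\sqrt{LT}\,\zeta$ by (7).

Let $\Phi$ and $\tilde\Phi$ denote the old and new costs. Then
$$\tilde\Phi(\mathbf X,\mathbf A)=\Phi(\mathbf X,\mathbf A+\mathbf C)+\lambda_1(\|\mathbf A\|_1-\|\mathbf A+\mathbf C\|_1)\ge\min\Phi-\lambda_1\|\mathbf C\|_1,$$
with equality at $(\hat{\mathbf X},\hat{\mathbf A}-\mathbf C)$. Hence, if $(\mathbf X,\mathbf A)$ minimizes $\tilde\Phi$, then $(\mathbf X,\mathbf A+\mathbf C)$ minimizes $\Phi$, and $\mathbf A$ and $\mathbf C$ have opposite signs nowhere. If $\mathbf A$ had the correct sign at a nonzero entry of $\mathbf A_0-\mathbf C$, then $\mathbf A+\mathbf C$ would have a strictly larger common part with $\mathbf A_0$. This contradicts the choice of $\mathbf C$. ∎

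## IV. Unveiling Anomalies via Longer Routes

### A. An incoherent routing matrix

Both limits of Section III are matched by a single inequality.

**Proposition 3.** *Fix $s>2$ and $\epsilon>0$. There is $c>0$ such that, for all large even $N$, some $(d+1)$-regular network has a routing with at most $sD$ links per route and the following property. For every $\mathbf a\in\mathbb R^F$ and every set $\mathcal S$ of at most $cN/\log N$ flows,*
$$\|(\mathbf R\mathbf a)_{\Gamma(\mathcal S)}\|_1\ge(s-2-\epsilon)D\,\|\mathbf a_{\mathcal S}\|_1-(1+\epsilon)D\,\|\mathbf a_{\mathcal S^c}\|_1.\tag{8}$$

Taking $\mathbf a$ supported on $\mathcal S$ gives $\gamma_k(\mathbf R)\ge(s-2-\epsilon)D$ for $2k\le cN/\log N$. Combined with Proposition 1, this determines the best possible gain.

**Corollary 1.** *Fix $s>2$, and let $N\to\infty$ through even values, with $k\to\infty$ and $k=o(N/\log N)$. The maximum of $\gamma_k(\mathbf R)$ over networks and routings of mean length at most $sD$ is $(s-2+o(1))D$.*

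For $2<s<3$, consider one slot with no nominal traffic and $\|\mathbf v\|_2\le\zeta$. On the network of Proposition 3 with $\epsilon<s-2$, the sparse fit in (1) has error $O(\sqrt L\,\zeta/\log N)$. By Proposition 2, the error of (P1) on the same network can be at least $N^\eta\sqrt L\,\zeta$.

The order $N/\log N$ cannot be increased with routes of at most $sD$ links and a gain of order $D$. This follows from the standard volume argument; see, e.g., [4]. There are $(F/k)^{\Omega(k)}$ binary $k$-sparse vectors at mutual $\ell_1$-distance $\Omega(k)$. Their images are $\Omega(kD)$ apart in an $\ell_1$-ball of radius $ksD$, which forces $k\log(F/k)=O(L)$.

**Remark 2 (Expansion is not enough).** Suppose all routes have the same length $(s+o(1))D$, with $s>2$. Some $k=N^{1-o(1)}$ of them have the same middle vertex. Only $O(k)$ links lie within distance $\log_dk$ of that vertex, so these routes cover at most $(s-2+o(1))Dk$ links. The expansion factor at this sparsity is thus at most $1-2/s+o(1)$. The gain bound of [2] needs expansion above $1/2$, and its $\ell_1$ guarantee needs expansion above $5/6$. They cannot apply for $s<4$ and $s<12$, respectively.

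### B. Recovery guarantee

For $s>3$ and small $\epsilon$, the first coefficient in (8) exceeds the second. This makes (P1) stable, also in the presence of unknown nominal traffic.

**Proposition 4.** *Fix $s>3$, and take the routing of Proposition 3 with $\epsilon=(s-3)/4$. Let $\varphi\in(0,1]$ and $\zeta>0$. Assume that:*

*a1) each column of $\mathbf A_0$ has at most $cN/\log N$ nonzero entries;*

*a2) the link-time pairs carrying an anomalous flow occupy at most a fraction $\varphi$ of each row and each column of $\mathbf Y$;*

*a3) $\mathbf X_0$ has rank $r$, the rows of its left and right singular vector matrices $\mathbf U\in\mathbb R^{L\times r}$ and $\mathbf W\in\mathbb R^{T\times r}$ have squared norms at most $\mu r/L$ and $\mu r/T$, and $\mu r\varphi\le(s-3)/(32s)$; and*

*a4) $\|\mathbf V\|_F\le\zeta$.*

*Then, with $\lambda_*=\zeta\sqrt\varphi$ and $\lambda_1=(s-1)D\zeta/(2\sqrt{\varphi LT})$, every minimizer of (P1) satisfies*
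$$\|\hat{\mathbf A}-\mathbf A_0\|_1\le\frac{24\sqrt{\varphi LT}}{(s-3)D}\,\zeta.\tag{9}$$

When $\mathbf X_0=\mathbf 0$, conditions a2) and a3) hold with $\varphi=1$ and $r=0$. Thus (9) covers all the admissible instances of Proposition 2. Across $s=3$, the factor multiplying $\sqrt{LT}\,\zeta$ falls from at least $N^\eta$ on every network to $O(1/\log N)$ on this one.

*Proof.* The nuclear norm is handled with incoherence estimates of the type used in [3]. Put
$$\mathbf H:=\hat{\mathbf A}-\mathbf A_0,\qquad\mathbf E:=\hat{\mathbf X}-\mathbf X_0+\mathbf R\mathbf H,\qquad\xi:=\zeta/\sqrt{\varphi LT}.$$
Let $\mathcal S$ be the support of $\mathbf A_0$. Let $\mathbf G$ equal $\operatorname{sign}(\mathbf R\mathbf H)$ on the pairs in a2), and zero elsewhere. Summing (8) over the columns gives
$$\langle\mathbf G,\mathbf R\mathbf H\rangle\ge\tfrac{s-1}{2}D\,(\|\mathbf H_{\mathcal S}\|_1-\|\mathbf H_{\mathcal S^c}\|_1)+\epsilon D\|\mathbf H\|_1 .$$
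Since $\|\hat{\mathbf A}\|_1-\|\mathbf A_0\|_1\ge\|\mathbf H_{\mathcal S^c}\|_1-\|\mathbf H_{\mathcal S}\|_1$, it follows that
$$\lambda_1(\|\hat{\mathbf A}\|_1-\|\mathbf A_0\|_1)\ge\xi\epsilon D\|\mathbf H\|_1-\xi\langle\mathbf G,\mathbf R\mathbf H\rangle.\tag{10}$$

By a2), $\|\mathbf G\|\le\varphi\sqrt{LT}=\lambda_*/\xi$. Hence
$$\boldsymbol\Xi:=\lambda_*\mathbf U\mathbf W'-\xi(\mathbf I-\mathbf U\mathbf U')\mathbf G(\mathbf I-\mathbf W\mathbf W')$$
is a subgradient of $\lambda_*\|\cdot\|_*$ at $\mathbf X_0$. Since $\mu\ge1$ whenever $r\ge1$, it satisfies $\|\boldsymbol\Xi\|_F^2\le\zeta^2\varphi r+\zeta^2\le2\zeta^2$.

By a2) and a3), the entries of each of $\mathbf U\mathbf U'\mathbf G$, $\mathbf G\mathbf W\mathbf W'$, $\mathbf U\mathbf U'\mathbf G\mathbf W\mathbf W'$ and $(\lambda_*/\xi)\mathbf U\mathbf W'$ have magnitude at most $\mu r\varphi$. Also, $\|\mathbf R\mathbf H\|_1\le sD\|\mathbf H\|_1$. Therefore
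$$|\langle\boldsymbol\Xi+\xi\mathbf G,\mathbf R\mathbf H\rangle|\le4\xi\mu r\varphi\,sD\|\mathbf H\|_1\le\tfrac12\xi\epsilon D\|\mathbf H\|_1 .$$
Together with (10) and the subgradient inequality, this shows that the total penalty at the minimizer exceeds that at $(\mathbf X_0,\mathbf A_0)$ by at least $\langle\boldsymbol\Xi,\mathbf E\rangle+\frac12\xi\epsilon D\|\mathbf H\|_1$. Optimality then yields
$$\tfrac12\xi\epsilon D\|\mathbf H\|_1\le\langle\mathbf V-\boldsymbol\Xi,\mathbf E\rangle-\tfrac12\|\mathbf E\|_F^2\le\tfrac12\|\mathbf V-\boldsymbol\Xi\|_F^2\le3\zeta^2,$$
which is (9). ∎

### C. Proof of Proposition 3

The routes are chosen so that no small set of them has a short description. Excessive cancellation of link loads is then shown to produce such a description. It suffices to treat $\epsilon\le1$. Put
$$\theta:=\epsilon/9,\qquad h:=\lfloor sD\rfloor,\qquad\bar D:=(1+3\theta)D .$$
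Edges are undirected in what follows. The first lemma supplies the network, and is proved in Appendix A.

**Lemma 1.** *For every $\delta\in(0,1)$ there is $\beta>0$ such that, for all large even $N$, some $(d+1)$-regular graph on $N$ vertices has the following properties:*

*g1) every set of $m\le\beta N$ edges contains a forest with at least $(1-\delta)m$ edges; and*

*g2) any two distinct vertices are joined by at least $d^{\,h-(1+\theta)D}$ simple paths with at most $h$ edges.*

For a set $\mathcal W$ of paths, let $H(\mathcal W)$ be the graph formed by their edges. A *description* of $\mathcal W$ consists of:

- two maps $\pi_1,\pi_2$, each sending every vertex to one of its neighbors; and
- for each path, a reading direction and a division into consecutive segments labeled $0$, $1$ or $2$.

In a segment labeled $i\in\{1,2\}$, every step except the first must go from its initial vertex $x$ to $\pi_i(x)$. Segments labeled $0$ are unconstrained. Given a constant $b$, the *price* of a path is the number of edges in its $0$-segments plus $b$ times its number of segments. The *cost* of the description is the number of edges of $H(\mathcal W)$ plus the sum of the prices. A description restricts to any subset of $\mathcal W$.

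The next lemma supplies the routing; see Appendix B.

**Lemma 2.** *There are $b,\delta_0>0$, depending only on $d,s,\theta$, with the following property. If $\delta\le\delta_0$ and $N$ is large, the graph of Lemma 1 has a routing with at most $h$ links per route, in which every description of every set $\mathcal W$ of at most $\beta N/h$ routes costs at least $(h-\bar D)|\mathcal W|$.*

Now let $\mathcal U$ be a set of at most $\beta N/h$ routes, with weights $x_p>0$ summing to $\|\mathbf x\|_1$. For an edge $e$, let $t_e$ be the total weight and $m_e$ the largest weight of the routes using $e$. The last lemma constructs one description that will serve for all weight levels; see Appendix C.

**Lemma 3.** *Let $M\ge1$ and $\delta h\ge2$. There are a set $\mathcal C$ of edges, each satisfying $t_e>Mm_e$, and a description of $\mathcal U$ with the following properties. Each route $p$ has at most $|p\cap\mathcal C|/2$ edges in $0$-segments. The numbers $n_p$ of segments satisfy $\sum_px_pn_p\le16M\delta h\|\mathbf x\|_1$.*

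Choose $M:=2s/\theta$ and $\delta:=\min\{\delta_0,\theta/(32bMs)\}$, and take the routing of Lemma 2.

*Sparse vectors.* Suppose first that the support $\mathcal U$ of $\mathbf a$ has at most $\beta N/h$ elements. Apply Lemma 3 with $x_p=|a_p|$. For $\mathcal Q\subseteq\mathcal U$, let $m_e^{\mathcal Q}$ be the largest weight of a route in $\mathcal Q$ using $e$, or zero if there is none. Apply Lemma 2 to the sets $\{p\in\mathcal Q:x_p>y\}$, and integrate over $y>0$. This gives
$$\sum_em_e^{\mathcal Q}+\frac12\sum_{e\in\mathcal C}t_e+16bM\delta h\|\mathbf a\|_1\ge(h-\bar D)\|\mathbf a_{\mathcal Q}\|_1 .$$
Since $\sum_et_e\le h\|\mathbf a\|_1$, one has $\sum_{e\in\mathcal C}m_e\le h\|\mathbf a\|_1/M$. The choices of $M$ and $\delta$ thus yield
$$\sum_{e\notin\mathcal C}m_e^{\mathcal Q}+\frac12\sum_{e\in\mathcal C}t_e\ge(h-\bar D)\|\mathbf a_{\mathcal Q}\|_1-\theta D\|\mathbf a\|_1.\tag{11}$$
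Add (11) for $\mathcal Q=\mathcal S\cap\mathcal U$ and for $\mathcal Q=\mathcal U$, and subtract $\sum_et_e\le h\|\mathbf a\|_1$. The result is
$$\sum_{e\notin\mathcal C}\big(m_e^{\mathcal S\cap\mathcal U}+m_e-t_e\big)\ge(h-\bar D)\|\mathbf a_{\mathcal S}\|_1-(\bar D+2\theta D)\|\mathbf a\|_1 .$$

A summand on the left can be positive only if a heaviest route on $e$ belongs to $\mathcal S$. It then equals $2m_e-t_e$. This is at most $|(\mathbf R\mathbf a)_l|$, where $l\in\Gamma(\mathcal S)$ is the link by which that route crosses $e$. Distinct edges give distinct links. Hence, for large $N$,
$$\|(\mathbf R\mathbf a)_{\Gamma(\mathcal S)}\|_1\ge(s-2-9\theta)D\|\mathbf a_{\mathcal S}\|_1-(1+5\theta)D\|\mathbf a_{\mathcal S^c}\|_1.\tag{12}$$

*General vectors.* The support restriction is removed by Maurey's sampling argument. Let $K:=\lfloor\beta N/(2h)\rfloor$, and choose $c$ so that $cN/\log N\le(\theta/s)^2K$ for large $N$. If $\mathbf a_{\mathcal S^c}=\mathbf 0$, then (12) already applies. Otherwise, draw $f_1,\dots,f_K$ independently from $\mathcal S^c$, with probabilities proportional to $|a_f|$, and set
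$$\tilde{\mathbf a}:=\mathbf a_{\mathcal S}+\frac{\|\mathbf a_{\mathcal S^c}\|_1}{K}\sum_{i=1}^K\operatorname{sign}(a_{f_i})\,\mathbf e_{f_i}.$$
Inequality (12) applies to $\tilde{\mathbf a}$, with the same right-hand side as for $\mathbf a$. Furthermore, $\mathbb E\tilde{\mathbf a}=\mathbf a$ and $\mathbb E\|\mathbf R(\tilde{\mathbf a}-\mathbf a)\|_2^2\le h\|\mathbf a_{\mathcal S^c}\|_1^2/K$. Because $|\Gamma(\mathcal S)|\le h|\mathcal S|$,
$$\mathbb E\|(\mathbf R(\tilde{\mathbf a}-\mathbf a))_{\Gamma(\mathcal S)}\|_1\le h\sqrt{|\mathcal S|/K}\,\|\mathbf a_{\mathcal S^c}\|_1\le\theta D\|\mathbf a_{\mathcal S^c}\|_1 .$$
The triangle inequality now gives (8). ∎

## V. Concluding Remarks

Consider bounded-degree networks with single-path flows between all pairs of routers. Stable identification of order $N/\log N$ anomalies becomes possible at route length $2\log_dN$, to leading order. Stable recovery by the convex estimator of [14] becomes possible only at $3\log_dN$. The relaxation therefore costs fifty percent more hops, even when the topology and the routing are designed for it.

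These results are asymptotic, and they concern worst-case anomalies and noise. The routing of Proposition 3 is obtained probabilistically and prescribes a separate path for each flow. Two questions for $2<s<3$ are not settled here: whether noiseless $\ell_1$ recovery of order $N/\log N$ anomalies is possible, and whether some polynomial-time estimator is stable.

## Appendix

### A. Proof of Lemma 1

A uniformly random $(d+1)$-regular graph has the following properties with probability tending to one.

- f1) All adjacency eigenvalues except the largest have magnitude at most $2\sqrt d+o(1)$ [7].
- f2) For some $\beta=\beta(d,\delta)>0$, every set of $n\le\beta N$ vertices spans at most $(1+\delta/2)n$ edges [9, Sec. 4.6].
- f3) Every ball of radius $\lfloor D/5\rfloor$ contains at most one cycle [12, Lemma 2.1].

In addition, the girth is at least $2/\delta$ with probability bounded away from zero, and the expected number of $j$-cycles is $O(d^j)$ uniformly for $j\le D$ [19].

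Set $\rho:=\lfloor\min\{\theta,s-2\}D/100\rfloor$. Call a vertex *cyclic* if a nonbacktracking walk of length between $1$ and $\rho$ starts and ends there. Such a vertex lies within distance $\rho-j$ of a $j$-cycle for some $j\le\rho$. The expected number of cyclic vertices is thus $O(\rho^2d^\rho)$. Fix a graph that satisfies f1)–f3), has girth at least $2/\delta$, and has at most $d^\rho N^{o(1)}$ cyclic vertices.

*Property g1).* It suffices to treat a connected set of $m\le\beta N$ edges that contains a cycle. It has $n\le m$ vertices, and $m\ge2/\delta$. By f2), a spanning tree omits $m-n+1\le\delta n/2+1\le\delta m$ edges.

*Walk counts for g2).* Let $\mathbf B_j$ count nonbacktracking walks of length $j$, with $\mathbf B_0=\mathbf I$. These matrices satisfy $\mathbf B_2=\mathbf B_1^2-(d+1)\mathbf I$, and $\mathbf B_{j+1}=\mathbf B_1\mathbf B_j-d\mathbf B_{j-1}$ for $j\ge2$. By f1), at each nontrivial eigenvalue the characteristic roots of this recursion have modulus at most $(1+o(1))\sqrt d$. Thus, uniformly in $j\le h$, $\mathbf B_j$ has norm at most $d^{j/2}N^{o(1)}$ on vectors with zero sum. Its row sums are $(d+1)d^{j-1}$ for $j\ge1$.

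Consequently, for $i+j\le h$, the entries of $\mathbf B_i\mathbf B_j$ are at most $N^{o(1)}\psi(i+j)$, where $\psi(j):=d^j/N+d^{j/2}$. Put $q:=h-8\rho$, so that $q/2\ge D+2\rho$. For large $N$, every entry of $\mathbf B_q$ is then at least $d^q/N$. Also,
$$\psi(i)\psi(q-i)\le\frac{d^q}{N}\Big(\frac1N+2d^{-j/2}+d^{-2\rho}\Big)\qquad\text{for }j\le i\le q-j.\tag{13}$$

*Separating the endpoints.* Fix vertices $o_1\ne o_2$. For $i=1,2$, a path $\alpha_i$ of at most $4\rho$ edges will be chosen from $o_i$ to a vertex $o_i^*$. Let $\mathcal V_i$ be the union of $\alpha_i$ and the ball of radius $3\rho$ about $o_i^*$. The requirement is that $\mathcal V_1$ and $\mathcal V_2$ be disjoint. If $o_1$ and $o_2$ are more than $6\rho$ apart, paths of length zero suffice.

Otherwise, by f3), the ball of radius $20\rho$ about $o_1$ consists of rooted trees attached to a core. The core is its cycle, or the vertex $o_1$ if there is no cycle. Away from the boundary of the ball, core vertices have at least one child, and other vertices have at least two.

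If neither $o_i$ is an ancestor of the other, step from each to one of its children. If, say, $o_1$ is an ancestor of $o_2$, step from $o_2$ to a child, and from $o_1$ to a child that does not lead to $o_2$. When no such child exists, $o_1$ lies on the cycle; in that case move one step along the cycle and then to a child. The two paths have now entered disjoint subtrees. Descending $3\rho$ further levels in each gives the required paths. All vertices involved lie within distance $13\rho$ of $o_1$, so the boundary is never reached.

*Counting simple paths.* Let $\mathcal Z$ consist of the cyclic vertices and the vertices of $\alpha_1$ and $\alpha_2$. Consider the nonbacktracking walks of length $q$ from $o_1^*$ to $o_2^*$. Call the part at times $3\rho,\dots,q-3\rho$ the *middle*. Discard two kinds of walks.

First, discard those whose middle meets $\mathcal Z$. Since $|\mathcal Z|\le d^\rho N^{o(1)}$, (13) with $j=3\rho$ shows that there are $o(d^q/N)$ of them. Second, discard those that visit the same vertex at times $i$ and $i+g$, with $\rho\le g\le q-\rho$. For given $i$ and $g$, their number is at most
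$$\max_x\,[\mathbf B_g]_{x,x}\,[\mathbf B_i\mathbf B_{q-i-g}]_{o_1^*,o_2^*}\le N^{o(1)}\psi(g)\psi(q-g).$$
By (13) with $j=\rho$, these also total $o(d^q/N)$.

At least $d^q/(2N)$ walks remain. In each of them, every middle vertex is visited exactly once and lies on neither $\alpha_i$. Attach $\alpha_1$ and $\alpha_2$, and erase loops separately before and after the middle. These two end portions lie in the disjoint sets $\mathcal V_1$ and $\mathcal V_2$. The result is therefore a simple path from $o_1$ to $o_2$ with at most $h$ edges.

The walk is determined by this path, the position of the middle in it, and the first and last $3\rho$ steps of the walk. Each path thus arises at most $4hd^{6\rho}$ times. The number of paths is at least $d^{\,h-14\rho}/(8hN)\ge d^{\,h-(1+\theta)D}$. ∎

### B. Proof of Lemma 2

Let $\operatorname{cost}(\mathcal W)$ be the least cost of a description of $\mathcal W$. Fix a vertex $o$ and an integer $1\le n\le\beta N/h$. The main estimate is
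$$\sum_{\mathcal W}d^{-\operatorname{cost}(\mathcal W)}\le N^{\theta n}.\tag{14}$$
The sum runs over sets of $n$ directed simple paths, each with between $1$ and $h$ edges, for which $H=H(\mathcal W)$ is connected and contains $o$.

A described set $\mathcal W$ can be reconstructed from three records:

- r1) the graph $H$, and the values of $\pi_1,\pi_2$ at its vertices of degree at least three;
- r2) the multiset of first steps of the paths, as they are read; and
- r3) for each path, listed in order of first steps, its direction, length, segments and labels, the first step of each segment, and all steps of its $0$-segments.

Indeed, any other step is forced at a vertex of degree two in $H$, and is given by $\pi_1$ or $\pi_2$ at a vertex of larger degree. The three records are counted in turn.

For r1), let $H$ have $m\le nh$ edges. It has at most $2n$ leaves, and g1) gives $\sum_x(\deg_Hx-2)\le2\delta m$. Hence at most $2\delta m+4n\le3\delta nh$ vertices have degree other than two, for large $N$. Explore $H$ breadth-first from $o$. There are at most $m$ further vertices. Each one of degree two allows at most $d$ choices for its other edge. The root and each remaining vertex allow at most $C:=2^{d+1}(d+1)^2$ choices, including their pointers.

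For $\delta\le1/3$, the positions in the exploration of the vertices of degree other than two can be chosen in at most $\sum_{j\le3\delta nh}\binom{nh}{j}\le\delta^{-3\delta nh}$ ways. The sum of $d^{-m}$ over all records r1) is therefore at most
$$nhC\,(C/\delta)^{3\delta nh}.$$
This is at most $N^{\theta n/3}$ if $\delta_0$ is small and $N$ is large.

For r2), there are at most $\binom{2nh+n}{n}\le(9h)^n$ possibilities.

For r3), sum $d^{-\text{price}}$ over the records of one path, step by step. Continuing a segment contributes a factor of at most one, since a step of a $0$-segment has at most $d$ choices and weight $d^{-1}$. Opening a segment contributes at most $3d^{1-b}$. The sum is thus at most $2h(1+3d^{1-b})^h$. This is at most $N^{\theta/3}$ for a large constant $b$ and large $N$. Multiplying the three bounds proves (14).

Now choose each route independently and uniformly among the paths in g2). Call a set $\mathcal W$ of at most $\beta N/h$ candidate paths for distinct flows *bad* if $H(\mathcal W)$ is connected and $\operatorname{cost}(\mathcal W)<(h-\bar D)|\mathcal W|$. Let $E_{\mathcal W}$ be the event that all its paths are chosen, and put $y_{\mathcal W}:=2^{|\mathcal W|}\Pr(E_{\mathcal W})$. Apply (14) at the origin of a flow $f$. Since $\bar D=(1+3\theta)D$,
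$$\sum_{\text{bad }\mathcal W\text{ involving }f}y_{\mathcal W}\le\sum_{n\ge1}2^nN^{\theta n}\,d^{(h-\bar D)n}\,d^{-(h-(1+\theta)D)n}=\sum_{n\ge1}(2N^{-\theta})^n\le\frac12 .$$

Write $\mathcal W'\sim\mathcal W$ when two bad sets involve a common flow. The event $E_{\mathcal W}$ is mutually independent of the events for all sets not so related. The preceding bound gives $\prod_{\mathcal W'\sim\mathcal W}(1-y_{\mathcal W'})\ge2^{-|\mathcal W|}$, and hence
$$\Pr(E_{\mathcal W})\le y_{\mathcal W}\prod_{\mathcal W'\sim\mathcal W}(1-y_{\mathcal W'}).$$
Under this condition, the Lovász local lemma [1, Lemma 5.1.1] gives a routing in which none of the events occurs. The claim follows for connected $H(\mathcal W)$. It follows in general because costs add over connected components. ∎

### C. Proof of Lemma 3

The construction uses the fact that a simple path in a rooted tree first ascends and then descends. A related square-root bound for nonbacktracking walks in small subgraphs of expanders appears in [10].

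*A spanning forest.* Build a spanning forest of $H(\mathcal U)$ greedily, in order of nonincreasing $t_e$. For every $y>0$, it restricts to a maximal forest of $\{e:t_e>y\}$. By g1), it omits at most a fraction $\delta$ of this set. Integrating over $y$ shows that the omitted edges satisfy $\sum t_e\le\delta h\|\mathbf x\|_1$.

Root each tree, and let $\pi_1$ point to the parent. Call a path *vertical* if it joins a vertex to one of its ancestors. A route with $j$ omitted edges splits into these edges and at most $2j+2$ vertical paths, called *legs*. Give each leg $\lambda$ the weight $x_\lambda$ of its route. The total weight of the legs is
$$\Lambda\le(2\delta h+2)\|\mathbf x\|_1\le3\delta h\|\mathbf x\|_1 .$$

*Chains and tails.* Process the legs in order of nonincreasing weight. Assign to $\lambda$ all unassigned edges between its lower end and the root, and call them its *chain*. The assigned edges always form an upward-closed set. The nonempty chains are therefore vertical paths that partition the edges of the forest. An edge in the chain of $\lambda$ belongs to no earlier leg, so it satisfies $m_e\le x_\lambda$.

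Let $\pi_2$ point downward along the chain that contains the parent edge of a vertex, whenever that chain continues. Define both pointers arbitrarily where they are still undefined.

The *tail* of the chain of $\lambda$ starts at its highest edge with $t_e\le Mx_\lambda$ and extends to the bottom of the chain. It is empty if there is no such edge. Let $\mathcal C$ be the set of forest edges that lie in no tail. Each of them satisfies $t_e>Mm_e$.

A leg and a tail that share an edge intersect in a vertical path. The top edge of the intersection is the top edge of the leg or of the tail. Each leg has at most one intersection of the first kind. For the tail in the chain of $\lambda$, the legs with an intersection of the second kind have total weight at most $Mx_\lambda$. Thus, if leg $\lambda$ meets $i_\lambda$ tails,
$$\sum_\lambda x_\lambda i_\lambda\le(M+1)\Lambda .$$

*The description.* Read each route in a direction in which at most half of its edges in $\mathcal C$ are traversed downward. Make each omitted edge and each ascending leg a segment labeled $1$. Divide each descending leg into its intersections with tails, labeled $2$, and the maximal remaining stretches, labeled $0$.

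The $0$-segments consist of edges of $\mathcal C$ traversed downward, which proves the first claim. A leg yields at most $2i_\lambda+1$ segments. Hence
$$\sum_px_pn_p\le\delta h\|\mathbf x\|_1+(2M+3)\Lambda\le(6M+10)\delta h\|\mathbf x\|_1\le16M\delta h\|\mathbf x\|_1 .\qquad∎$$
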